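\documentclass[a4paper,11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\EXP}{\mathsf{Exp4}}

\title{A Tight Lower Bound for Adversarial Sleeping Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kleinberg, Niculescu-Mizil and Sharma (2008) showed that the minimax regret of \emph{sleeping bandits} against the best ordering of $N$ arms over $T$ rounds lies between $\Omega(N\sqrt{T})$ and $O(N\sqrt{T\log N})$. We show that the upper bound is the correct one. More generally, if at most $K\ge 2$ arms are awake in each round, the minimax regret is $\Theta(\min\{T,\sqrt{TKN\log N}\})$, already against an oblivious adversary. We also show that i.i.d.\ environments are as hard as adversarial ones up to a factor $N^{o(1)}$, provided that the losses may depend on which arms are awake.
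\end{abstract}

\section{Introduction}
The work \cite{KNS10} posed the problem of competing with the best \emph{ordering} of the arms in a bandit game where arms are sometimes unavailable. There are $N$ arms, $T$ rounds, and a bound $K\in\{2,\dots,N\}$ on the number of arms available at once. In round $t$, the learner is shown a nonempty set $A_t\subseteq[N]$ of at most $K$ \emph{awake} arms. Each $a\in A_t$ carries a hidden loss $\ell_t(a)\in[0,1]$. The learner pulls an arm $I_t\in A_t$, and its only feedback is $\ell_t(I_t)$. An ordering $\sigma$ of $[N]$ acts as the policy that pulls the first awake arm, which we denote by $\sigma(A_t)$. The learner's \emph{regret} is
\[
R_T=\max_{\sigma}\ \E\left[\sum_{t=1}^T \ell_t(I_t)-\sum_{t=1}^T\ell_t(\sigma(A_t))\right].
\]
Unless stated otherwise, the adversary is \emph{oblivious}, meaning that the sequence $(A_t,\ell_t)_{t\le T}$ is fixed before the game. Then $R_T$ is the expected regret against the best ordering in hindsight. The original problem is the unrestricted case $K=N$.

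\subsection{Previous results}
In this subsection we take $T\ge KN\ln N$, so that the bounds are not superseded by $R_T\le T$.

With full information, \cite{KNS10} found the optimal regret to be $\Theta(\sqrt{TN\log N})$. With bandit feedback, they ran the $\EXP$ algorithm of \cite{ACFS02} with one expert per ordering and obtained $O(N\sqrt{T\log N})$. For general $K$, the same argument gives $O(\sqrt{TKN\log N})$. Their lower bound was $\Omega(N\sqrt T)$. To our knowledge, neither side has been improved since.

Results on related problems do not tell which side is right. For ordinary bandits there was a similar gap of $\sqrt{\log N}$, and it was closed by a better algorithm \cite{AB09}. For $K$-armed bandits with $H$ arbitrary experts, the optimal regret is $\Theta(\sqrt{TK\log(H/K)})$ when $H\geq 2K$. The upper bound is from \cite{Kal14}. The lower bound, against an adaptive adversary, is from \cite{CIM25}, following \cite{SL16,Ito24}. For $H=N!$ this upper bound does not improve on $\EXP$. The lower bound does not transfer either, because it lets the adversary choose each expert's advice freely. In sleeping bandits, the single set $A_t$ dictates the advice of all $N!$ experts.

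Later work on sleeping problems has mostly addressed computation \cite{KS14}, other notions of regret \cite{NM24}, or random awake sets \cite{KMB09,NV14,SGV20,SZ23}. If the awake sets are i.i.d.\ and the losses are chosen independently of them, the regret drops to $\widetilde O(\sqrt{TN})$ \cite{SZ23}. We call an environment \emph{stationary} if the pairs $(A_t,\ell_t)$ are i.i.d., with arbitrary dependence inside a pair. For such environments, we know of no earlier lower bound above the standard $\Omega(\sqrt{TN})$.

\subsection{Our contribution}
Theorem~\ref{thm:main} shows that the minimax regret is
\[
\Theta\left(\min\left\{T,\sqrt{TKN\log N}\right\}\right)\qquad\text{for all } N\ge K\ge 2,\ T\ge1 .
\]
The lower bound uses binary losses and applies to every learner. Taking $K=N$ closes the gap of \cite{KNS10}.

Theorem~\ref{thm:iid} gives a lower bound of $2^{-O(\sqrt{\log N})}\sqrt{TKN}$ for stationary environments. For $K=N$, the stationary minimax regret is therefore $N^{1\pm o(1)}\sqrt T$. In particular, i.i.d.\ data alone does not suffice for the rate $\widetilde O(\sqrt{TN})$. Table~\ref{tab:bounds} collects the bounds.

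\begin{table}[t]
\centering
\begin{tabular}{lll}
\toprule
Setup & Reference & Bound\\
\midrule
Adversarial & \cite{ACFS02,KNS10} & $O(\sqrt{TKN\log N})$\\
Adversarial, $K=N$ & \cite{KNS10} & $\Omega(N\sqrt{T})$\\
Adversarial & \textbf{Theorem~\ref{thm:main}} & $\Omega(\sqrt{TKN\log N})$\\
Independent & \cite{SZ23} & $\widetilde O(\sqrt{TN})$\\
Stationary & \textbf{Theorem~\ref{thm:iid}} & $\Omega\big(2^{-C\sqrt{\log N}}\sqrt{TKN}\big)$\\
\bottomrule
\end{tabular}
\caption{Regret against the best ordering, for $T\ge KN\ln N$. In the \emph{independent} setup, the awake sets are i.i.d.\ and independent of the losses. The first row also covers the \emph{stationary} setup. The constant $C$ is universal.}
\label{tab:bounds}
\end{table}

\subsection{Proof sketch}
The construction uses the fact that an arm placed early in an ordering controls when the later arms are pulled. Take $k=\Theta(K)$ \emph{candidates}, which are always awake, and $k$ \emph{gates}, each awake with probability $1/2$. The adversary secretly picks a candidate $u$ and a gate $v$. It makes $u$ better than the other arms by $\Theta(\epsilon)$ when $v$ sleeps, and worse by the same amount when $v$ is awake. On average, no arm is better than any other. However, an ordering that starts with $v,u$ pulls $u$ in exactly the good rounds.

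\subsubsection{Step 1: From regret to detection}
To keep up with this ordering, the learner has to pull $u$ in a constant fraction of the rounds. If no candidate were special, a typical candidate would get $O(n/k)$ pulls in $n$ rounds. So it is enough to show that this many pulls of $u$ do not reveal that $u$ is special.

\subsubsection{Step 2: A single stage}
Since the gate is unknown, noticing that $u$ is special should take about $(\log k)/\epsilon^2$ pulls. The difficulty is that the learner sees the gates before it acts, and can reserve its pulls of $u$ for the most informative rounds. A fourth moment bound shows that this selection gains only a factor of about $\sqrt k$ in the relevant second moment, whereas averaging over the unknown gate divides that moment by $k$. Hence $n$ rounds force regret $\Omega(\sqrt{nk\log k})$.

\subsubsection{Step 3: From a single stage to many stages}
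We repeat the game with fresh secrets, while making sure that one ordering is good in all repetitions. A block of $4k$ arms supports $k$ stages, after which each of its arms has a rank. Arms that received equal ranks in different blocks have not been constrained relative to each other, so we form new blocks from them and continue. This gives $Q=\Omega(N\log N/\log k)$ stages.

\subsubsection{Step 4: Adding up the stages}
With $n\approx T/Q$ rounds per stage, the total regret is of order $\sqrt{TQk\log k}$. The factor $\log k$ gained in Step 2 cancels the one lost in Step 3, which leaves $\sqrt{TKN\log N}$.

\subsection{Key differences from earlier proofs}
\begin{enumerate}
\item Playing in stages, and retiring the good arm after each stage, is the method of \cite{KNS10}. If the awake set changes only between $O(N)$ stages, no logarithm can result. Indeed, when only $D$ distinct awake sets occur, running the algorithm of \cite{AB09} separately for each set (with the doubling trick) gives regret $O(\sqrt{TKD})$. Our awake sets change in every round, and our arms return after being retired.

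\item We use a technique from lower bounds for bandits with expert advice \cite{CHZ24,Ito24,CIM25}: hide one good expert in one of many batches, and show by a second moment bound on a mixture that even the batch is hard to find. Here a candidate plays the role of a batch. The proof in \cite{Ito24} requires the learner to commit before seeing the current advice, an issue also met in \cite{MZ21}. The proof in \cite{CIM25} removes this requirement by giving each batch private advice, which is redrawn only when that batch is pulled. In our problem, private advice would need private gates, and $g$ gates per candidate leave room for only $O(K/g)$ candidates. This costs more than the factor $\log g$ it gains. So all candidates share the same gates, and Lemma~\ref{lem:gate-chi} bounds the effect of the learner's selection directly. That lemma is related to the lower bound for active testing of dictators in \cite{BBBY12}.
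\end{enumerate}

\subsection{Organization of the paper}
Section~\ref{sec:step0} defines the hard games, and Sections~\ref{sec:step1}--\ref{sec:step4} carry out the four steps. For bounded $K$ we replace the gates by a simpler game on pairs of arms. Section~\ref{sec:iid} treats stationary environments, and Section~\ref{sec:future} lists open questions.

\section{Restricted sleeping bandit games (Step 0)}\label{sec:step0}
All our losses lie in $\{0,1\}$. We work with the \emph{rewards} $y_t(a)=1-2\ell_t(a)\in\{\pm1\}$, so regret is half of the corresponding difference in rewards. Each game below lasts $n$ rounds, has a parameter $0<\epsilon\le1/2$, and begins with the draw of a uniformly random \emph{secret}.

\paragraph{Gated games.}
A gated game is specified by:
\begin{itemize}
\item a set $U$ of $k$ arms, the \emph{candidates}, and a disjoint set $V$ of arms, the \emph{gates};
\item a finite set of \emph{patterns}, where each pattern $z$ determines a set $V(z)\subseteq V$;
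\item a finite set $\X$ of \emph{keys}, where each key $x$ has a function $f_x$ from patterns to $\{\pm1\}$.
\end{itemize}
The secret is a pair $(u,x)\in U\times\X$. In round $t$, a uniform pattern $z_t$ is drawn independently of the secret and the past, and $A_t=U\cup V(z_t)$. The awake arms then receive fresh independent rewards. The reward of $u$ has mean $\epsilon f_x(z_t)$, and all other rewards have mean $0$. We show $z_t$ to the learner before it pulls, which can only help it.

\paragraph{The single-gate game.}
This is the gated game with $|V|=k$, keys $\X=V$, patterns $z\in\{\pm1\}^V$, and
\[
V(z)=\{w\in V: z(w)=-1\},\qquad f_v(z)=z(v).
\]
At most $2k$ arms are awake in any round. An ordering \emph{fits} the secret $(u,v)$ if, among the arms of $U\cup V$, it puts $v$ first and $u$ second. Such an ordering pulls $v$ when $z_t(v)=-1$ and pulls $u$ when $z_t(v)=1$. Its expected total reward is therefore $\epsilon n/2$.

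\paragraph{The pair game.}
There are $p$ disjoint pairs of arms, and the secret marks one arm in each pair. In every round, the awake set is an independent uniformly random pair. Its marked arm receives a fresh reward of mean $\epsilon$, and its other arm receives the opposite reward. An ordering \emph{fits} the secret if it puts each marked arm before its partner.

\medskip
In each of the last two games, all orderings that fit the secret make the same pulls. The \emph{average regret} of a learner is its expected loss minus the expected loss of such an ordering, where the expectations include the secret. By conditioning on the learner's coins, we may assume in the analysis of one game that the learner is deterministic.

\section{A reduction from regret to detection (Step 1)}\label{sec:step1}
Fix any gated game and a deterministic learner. Write $Y_t=y_t(I_t)$, and let $\F_t$ be generated by $(z_s,Y_s)_{s\le t}$. Let $P_{u,x}$ be the law of the observations under the secret $(u,x)$. Let $P_0$ be their law when all rewards have mean $0$, and let $\E_0$ be the corresponding expectation.

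Fix an integer $m\ge1$ and a candidate $u$. Set $B_t=1$ if round $t$ is one of the first $m$ rounds in which $u$ is pulled, and $B_t=0$ otherwise. Define
\[
L_t(x)=\prod_{s=1}^t\bigl(1+\epsilon B_sY_sf_x(z_s)\bigr),\qquad
M_t=\frac1{|\X|}\sum_{x\in\X}L_t(x).
\]
The dependence on $u$ and $m$ is suppressed in the notation. We will use two properties of $P_0$:
\begin{enumerate}
\item[(a)] $z_t$ is uniform and independent of $\F_{t-1}$.
\item[(b)] $B_t$ is determined by $\F_{t-1}$ and $z_t$. Given these, $Y_t$ is a uniform sign.
\end{enumerate}

\begin{lemma}\label{lem:moments}
For all $t$ and $x$, we have $\E_0[L_t(x)]=1$, $\E_0[L_t(x)^2]\le e^{\epsilon^2m}$ and $\E_0[L_t(x)^4]\le e^{6\epsilon^2m}$.
\end{lemma}
\begin{proof}
Condition on $\F_{t-1}$ and $z_t$. By (b), the factor $1+\epsilon B_tY_tf_x(z_t)$ has mean $1$, second moment $1+\epsilon^2B_t\le e^{\epsilon^2B_t}$, and fourth moment $1+(6\epsilon^2+\epsilon^4)B_t\le e^{6\epsilon^2B_t}$. Thus $L_t(x)$ is a martingale, and
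\[
L_t(x)^2\exp\Bigl(-\epsilon^2\sum_{s\le t}B_s\Bigr)\qquad\text{and}\qquad
L_t(x)^4\exp\Bigl(-6\epsilon^2\sum_{s\le t}B_s\Bigr)
\]
are supermartingales. All three start at $1$, and $\sum_s B_s\le m$ always holds.
\end{proof}

The variable $M_n$ is the likelihood ratio for the hypothesis that $u$ is special, stopped at the $m$th pull of $u$. The next lemma says that the learner earns little if this ratio is concentrated near $1$.

\begin{lemma}\label{lem:reduction}
Suppose that $\E_0[(M_n-1)^2]\le\chi$ for every $u\in U$. Then the learner's expected total reward, averaged over the secret, is at most
\[
\epsilon n\left(\frac{m-1}{n}+\frac{n}{km}+\frac{\sqrt\chi}{2}\right).
\]
\end{lemma}
\begin{proof}
Let $T_u$ be the number of pulls of $u$. Under the secret $(u,x)$, the expected total reward is at most $\epsilon$ times the expectation of $T_u$. It is therefore at most
\begin{equation}\label{eq:reward}
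\epsilon\bigl(m-1+nP_{u,x}[T_u\ge m]\bigr).
\end{equation}
Let $G_t\in\F_t$ be the event that the $m$th pull of $u$ occurs in round $t$. On $G_t$, the likelihood ratio of the first $t$ observations under $P_{u,x}$ and $P_0$ is $L_t(x)$, and $L_t(x)=L_n(x)$. The events $G_1,\dots,G_n$ partition $\{T_u\ge m\}$, so
\[
P_{u,x}[T_u\ge m]=\E_0\bigl[L_n(x)\one\{T_u\ge m\}\bigr].
\]
We average this identity over $x$. Since $M_n-1$ has mean $0$ under $P_0$,
\[
\frac1{|\X|}\sum_xP_{u,x}[T_u\ge m]-P_0[T_u\ge m]
=\E_0\bigl[(M_n-1)\one\{T_u\ge m\}\bigr]
\le\tfrac12\E_0|M_n-1|\le\frac{\sqrt\chi}{2}.
\]
At most $n/m$ candidates can be pulled $m$ times, so the average of $P_0[T_u\ge m]$ over $u$ is at most $n/(km)$. Averaging \eqref{eq:reward} over $(u,x)$ completes the proof.
\end{proof}

\section{Lower bound for a single stage (Step 2)}\label{sec:step2}
We first bound the second moment in the single-gate game. The indicator $B_t$ may depend on $z_t$ in an arbitrary way.

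\begin{lemma}\label{lem:gate-chi}
In the single-gate game, for every deterministic learner, every $u$ and every $m$,
\[
\E_0[(M_n-1)^2]\le\frac{\epsilon^2\sqrt{3mn}}{k}\,e^{3\epsilon^2m}.
\]
\end{lemma}
\begin{proof}
We have $M_t-M_{t-1}=\epsilon B_tY_tW_t$, where
\[
W_t=\frac1k\sum_{v\in V}L_{t-1}(v)z_t(v).
\]
By (b), these increments are martingale differences. Using their orthogonality, and then the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:cs}
\E_0[(M_n-1)^2]=\epsilon^2\,\E_0\sum_{t=1}^nB_tW_t^2
\le\epsilon^2\Bigl(\E_0\sum_{t=1}^nB_t\Bigr)^{1/2}\Bigl(\sum_{t=1}^n\E_0[W_t^4]\Bigr)^{1/2}.
\end{equation}
The last factor no longer involves the learner's choice in round $t$. For independent uniform signs $z(v)$ and real numbers $a_v$, $v\in V$,
\[
\E\Bigl(\sum_va_vz(v)\Bigr)^4\le3\Bigl(\sum_va_v^2\Bigr)^2\le3k\sum_va_v^4 .
\]
By (a), we may apply this conditionally on $\F_{t-1}$, with $a_v=L_{t-1}(v)$. Lemma~\ref{lem:moments} then gives
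\[
\E_0[W_t^4]\le\frac{3}{k^3}\sum_v\E_0[L_{t-1}(v)^4]\le\frac{3e^{6\epsilon^2m}}{k^2}.
\]
Substituting this bound and $\sum_tB_t\le m$ into \eqref{eq:cs} proves the lemma.
\end{proof}

\begin{lemma}\label{lem:gate}
Let $k\ge256$, $n\ge1$ and $\epsilon=\frac1{16}\min\{1,\sqrt{k\ln k/n}\}$. In the single-gate game, every learner has average regret at least $\frac1{128}\min\{n,\sqrt{nk\ln k}\}$.
\end{lemma}
\begin{proof}
Take $m=\lceil16n/k\rceil$. Since $m\le 16n/k+1$, the choice of $\epsilon$ gives
\[
\epsilon^2n\le\frac{k\ln k}{256},\qquad
\epsilon^2m\le\frac{16\ln k+1}{256}\le\frac{17\ln k}{256}.
\]
By Lemma~\ref{lem:gate-chi} and the inequality $\ln k\le2k^{1/4}$,
\[
\E_0[(M_n-1)^2]\le\frac{\sqrt{51}\,\ln k}{256\sqrt k}\,k^{51/256}
\le\frac{8}{256}\cdot\frac{\ln k}{k^{1/4}}\le\frac1{16}.
\]
We also have $(m-1)/n\le16/k\le1/16$ and $n/(km)\le1/16$. By Lemma~\ref{lem:reduction}, the learner's expected reward is at most $\epsilon n(\frac1{16}+\frac1{16}+\frac18)=\epsilon n/4$. A fitting ordering earns $\epsilon n/2$, so the average regret is at least $\epsilon n/8$.
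\end{proof}

For small $K$ we need the following standard bound. An instance with disjoint pairs also appears in \cite{NV14}.

\begin{lemma}\label{lem:pair}
Let $n\ge p\ge1$ and $\epsilon=\frac13\sqrt{p/n}$. In the pair game, every learner has average regret at least $\sqrt{pn}/12$.
\end{lemma}
\begin{proof}
Fix a round $t$. Condition on $A_1,\dots,A_t$, and on the marks and rewards of all pairs other than $A_t$. Let $j$ be the number of earlier rounds in which the pair $A_t$ was awake. All the remaining information about its mark consists of $j$ independent signs, whose common mean is $\epsilon$ or $-\epsilon$ according to the mark.

The learner's conditional expected reward in round $t$ is at most $\epsilon$ times the total variation distance between these two product laws. The KL-divergence for one sign is
\[
\epsilon\ln\frac{1+\epsilon}{1-\epsilon}\le\frac{2\epsilon^2}{1-\epsilon}\le3\epsilon^2 .
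\]
By Pinsker's inequality, the distance is at most $\sqrt{3\epsilon^2j/2}$. As $\E[j]\le n/p$, Jensen's inequality bounds its expectation by $\sqrt{1/6}<1/2$. So the learner earns at most $\epsilon n/2$ in total, while a fitting ordering earns $\epsilon n$. The average regret is at least $\epsilon n/4=\sqrt{pn}/12$.
\end{proof}

\section{From a single stage to many stages (Step 3)}\label{sec:step3}
Fix a type of game: either the single-gate game with a given $k$, or the pair game with $p=1$. A \emph{schedule} of length $Q$ is a rule for playing $Q$ games of this type, called \emph{stages}, one after another. It chooses the arms of each stage, and their roles, as a function of the earlier secrets. The secret of the stage is then drawn uniformly. The schedule is \emph{consistent} if, for every outcome of the $Q$ secrets, a single ordering fits all of them.

\begin{lemma}\label{lem:block}
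On $4k$ arms, there is a consistent schedule of $k$ single-gate games with $k$ candidates each.
\end{lemma}
\begin{proof}
Initially, no arm has a rank. In stage $j\in[k]$, let $U$ be the $k$ unranked arms of smallest index, and let $V$ be the next $k$. If the secret is $(u,v)$, give $v$ the rank $2j-1$ and $u$ the rank $2j$. Before stage $j$ there are $4k-2(j-1)\ge2k$ unranked arms, so the rule is well defined. After the last stage, assign the remaining ranks by index. Every arm of stage $j$ other than $u$ and $v$ ends with a rank above $2j$. Hence the ordering by rank fits every stage.
\end{proof}

The next lemma reuses each arm about $\log_b N$ times.

\begin{lemma}\label{lem:lift}
Suppose there is a consistent schedule of length $s$ on $b\ge2$ arms. Then on $N\ge b$ arms there is a consistent schedule, of the same type of game, with length
\[
Q\ge\frac{s}{4b}\cdot\frac{N\ln N}{\ln b}.
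\]
\end{lemma}
\begin{proof}
Let $h=\lfloor\log_bN\rfloor$ and $N'=b^h\lfloor N/b^h\rfloor$. Then $h\ge\ln N/(2\ln b)$ and $N'\ge N/2$. We use only the first $N'$ arms. Each of them has a \emph{label}, which is a word over $[b]$ and is initially empty. There are $h$ levels. We maintain the invariant that after level $i$, every word of length $i$ is the label of exactly $N'/b^i$ arms.

Level $i\in[h]$ proceeds as follows.
\begin{enumerate}
\item Split the arms, by a fixed rule, into blocks of size $b$ such that all arms in a block have the same label. This is possible because $b$ divides $N'/b^{i-1}$.
\item Run the given schedule on each block in turn.
\item For each block, choose by a fixed rule an ordering of the block that fits its $s$ secrets. Append to the label of each arm its position in that ordering.
\end{enumerate}
Each block gives exactly one arm to each one-letter extension of its label, so the invariant is preserved.

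After level $h$, let $\sigma^\star$ order the arms lexicographically by label, with ties broken by index and unused arms placed last. Consider a block of level $i$. The labels of its arms agree in the first $i-1$ letters, and their $i$th letters are their positions from item 3. So $\sigma^\star$ restricts to the ordering chosen for that block. Whether an ordering fits a stage depends only on its restriction to the arms of the stage, and so $\sigma^\star$ fits all stages. The number of stages is $hsN'/b$, which is at least the claimed bound.
\end{proof}

We next check that the regrets of the stages add up, and that the resulting adversary is oblivious.

\begin{lemma}\label{lem:sum}
Consider a type of game with at most $K$ awake arms, which has a consistent schedule of length $Q$ on $N$ arms. Let $c>0$ and $\lambda\ge1$. Suppose that for every $n\ge1$, some choice of $\epsilon$ forces average regret at least $c\min\{n,\sqrt{\lambda n}\}$ in $n$ rounds of this game. Then for every $T$ and every learner, there is a fixed sequence $(A_t,\ell_t)_{t\le T}$ with binary losses on which
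\[
R_T\ge c\min\bigl\{T/2,\sqrt{TQ\lambda/2}\bigr\}.
\]
\end{lemma}
\begin{proof}
Let $q=\min\{Q,T\}$ and $n=\lfloor T/q\rfloor$. Draw all $Q$ secrets, and let $\sigma^\star$ fit them. Play the first $q$ stages for $n$ rounds each. In any remaining round, present a single arm with loss $0$. This random sequence is generated independently of the learner.

Fix a stage, and condition on the learner's coins and on all the draws of earlier stages. The arms of the stage are then fixed, its secret is uniform, and the learner follows a deterministic strategy for one game. Although $\sigma^\star$ depends on later secrets, its pulls during the stage are those of any ordering that fits the current secret. So the stage contributes at least $c\min\{n,\sqrt{\lambda n}\}$ to the expected regret against $\sigma^\star$.

If $T\le Q$, then $n=1$ and the stages contribute at least $cT$ in total. If $T>Q$, then $n\ge T/(2Q)$ and they contribute at least $c\min\{T/2,\sqrt{TQ\lambda/2}\}$. Some outcome of the adversary's draws gives at least this expected regret over the learner's coins. That outcome fixes both the sequence and $\sigma^\star$.
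\end{proof}

\section{Concluding the lower bound for sleeping bandits (Step 4)}\label{sec:step4}

\begin{theorem}\label{thm:main}
Let $N\ge K\ge2$ and $T\ge1$. For every learner, there is a fixed sequence of awake sets of size at most $K$, and of losses in $\{0,1\}$, on which
\[
R_T\ge\frac1{2000}\min\left\{T,\sqrt{TKN\ln N}\right\}.
\]
Conversely, some learner has $R_T\le\min\{T,\sqrt{2TKN\ln N}\}$ on every sequence with awake sets of size at most $K$ and losses in $[0,1]$.
\end{theorem}
\begin{proof}
Suppose first that $K\ge1024$, and let $k=\lfloor K/4\rfloor$. Then $k\ge256$, $k\ge K/5$ and $4k\le N$. Lemmas~\ref{lem:block} and~\ref{lem:lift} give a consistent schedule of single-gate games of length
\[
Q\ge\frac{N\ln N}{16\ln(4k)}\ge\frac{N\ln N}{20\ln k}.
\]
By Lemma~\ref{lem:gate}, we may apply Lemma~\ref{lem:sum} with $c=1/128$ and $\lambda=k\ln k$. As $Q\lambda\ge KN\ln N/100$, we get
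\[
R_T\ge\frac1{128}\min\left\{\frac T2,\sqrt{\frac{TKN\ln N}{200}}\right\}.
\]
This suffices, since $128\sqrt{200}<2000$.

Suppose now that $K<1024$. One pair game is a consistent schedule on two arms, so Lemma~\ref{lem:lift} gives a consistent schedule of length $Q\ge N\ln N/8$. By Lemma~\ref{lem:pair} with $p=1$, we may apply Lemma~\ref{lem:sum} with $c=1/12$ and $\lambda=1$. Hence
\[
R_T\ge\min\left\{\frac T{24},\frac{\sqrt{TN\ln N}}{48}\right\}
\ge\frac1{1536}\min\left\{T,\sqrt{TKN\ln N}\right\}.
\]

The upper bound is the argument of \cite{KNS10}. With $K$ actions, $H$ experts, and a fixed sequence of advice and losses in $[0,1]$, the algorithm $\EXP$ without added exploration has expected regret at most $\sqrt{2TK\ln H}$ \cite[Theorem~18.1]{LS20}. It only takes actions that some expert recommends. In each round, number the awake arms from $1$ to $|A_t|$, and let the $H=N!\le N^N$ orderings be the experts. Finally, $R_T\le T$ holds for every learner.
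\end{proof}

For $K=2$ the problem is essentially online gambling, where a bound of this order was already known (see \cite{KNS10,HKS12}). The rate in Theorem~\ref{thm:main} also holds for the expected regret against adaptive adversaries. The lower bound applies as it is, and the upper bound follows by integrating the high-probability guarantee for $\EXP$-IX in \cite{Neu15}.

\section{Stationary environments}\label{sec:iid}
A stationary adversary cannot play in stages. Instead, we use a single gated game whose key has $\Theta(N)$ bits, one for the position of each gate relative to the special candidate.

The \emph{parity game} of order $r$ is the gated game with keys $\X=\{\pm1\}^V$, patterns $z=(w_1,\dots,w_r)\in V^r$, and
\[
V(z)=\{w_1,\dots,w_r\},\qquad f_x(z)=\prod_{i=1}^r x(w_i).
\]
For each fixed secret, this is a stationary environment with at most $k+r$ awake arms.

Given a secret $(u,x)$, let $\sigma_{u,x}$ list first the gates $w$ with $x(w)=-1$, then $u$, and then all other arms. It pulls $u$ exactly when $x(w_1)=\dots=x(w_r)=1$, and in that case $f_x(z)=1$. Otherwise it pulls a gate. For any fixed pattern and a uniform key, the first case has probability at least $2^{-r}$. Thus, on average over the secret,
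\begin{equation}\label{eq:parity-reward}
\E\sum_{t=1}^ny_t(\sigma_{u,x}(A_t))\ge2^{-r}\epsilon n .
\end{equation}

To replace Lemma~\ref{lem:gate-chi}, we follow the Fourier weight of $L_t$ on small sets. Level-by-level bounds on Fourier coefficients serve a similar purpose in streaming lower bounds, such as \cite{KK19}.

\begin{lemma}\label{lem:parity-chi}
Let $0<\theta<1$, and suppose that $J:=\theta^2|V|/2\ge r$. In the parity game, for every deterministic learner, every $u$ and every $m$,
\[
\E_0[(M_n-1)^2]\le\exp\bigl(n\epsilon^2(2\theta)^r\bigr)\Bigl(1+n\epsilon^2\theta^{J-r}e^{\epsilon^2m}\Bigr)-1 .
\]
\end{lemma}
\begin{proof}
For a pattern $z$, let $D(z)=\{w_1\}\triangle\cdots\triangle\{w_r\}$, so that $f_x(z)=\prod_{w\in D(z)}x(w)$. We first show that for every $S\subseteq V$ and a uniform pattern $z$,
\begin{equation}\label{eq:walk}
\E\bigl[\theta^{|S\triangle D(z)|}\bigr]\le(2\theta)^r\theta^{|S|}+\theta^{J-r}.
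\end{equation}
If $|S|>J$, then $|S\triangle D(z)|\ge J-r$ and the second term suffices. Otherwise, put $S_0=S$ and $S_i=S_{i-1}\triangle\{w_i\}$. All these sets have size at most $J+r\le\theta^2|V|$. So step $i$ removes an element with conditional probability at most $\theta^2$, and adds an element otherwise. This gives
\[
\E\bigl[\theta^{|S_i|}\mid S_{i-1}\bigr]\le(\theta^2\cdot\theta^{-1}+\theta)\,\theta^{|S_{i-1}|}=2\theta\cdot\theta^{|S_{i-1}|}.
\]
Iterating over $i\in[r]$ proves \eqref{eq:walk}.

Now expand $L_t(x)=\sum_{S\subseteq V}\widehat L_t(S)\prod_{w\in S}x(w)$, and define
\[
\Psi_t=\E_0\sum_{S\subseteq V}\theta^{|S|}\widehat L_t(S)^2 .
\]
We have $\Psi_0=1$. The definition of $L_t$ gives
\[
\widehat L_t(S)=\widehat L_{t-1}(S)+\epsilon B_tY_t\,\widehat L_{t-1}(S\triangle D(z_t)).
\]
After squaring, the cross term has mean $0$ by (b). Using $B_t\le1$ and reindexing the sum over $S$, we obtain
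\[
\Psi_t\le\Psi_{t-1}+\epsilon^2\,\E_0\sum_S\widehat L_{t-1}(S)^2\,\theta^{|S\triangle D(z_t)|}.
\]
By (a), we may apply \eqref{eq:walk} conditionally on $\F_{t-1}$. Parseval's identity and Lemma~\ref{lem:moments} give $\E_0\sum_S\widehat L_{t-1}(S)^2\le e^{\epsilon^2m}$. Therefore
\[
\Psi_t\le(1+\alpha)\Psi_{t-1}+\beta,\qquad\text{where }\ \alpha=\epsilon^2(2\theta)^r,\quad\beta=\epsilon^2\theta^{J-r}e^{\epsilon^2m}.
\]
It follows that $\Psi_n\le e^{n\alpha}(1+n\beta)$. Finally, $M_n=\widehat L_n(\emptyset)$ and $\E_0[M_n]=1$, so $\E_0[(M_n-1)^2]\le\Psi_n-1$.
\end{proof}

\begin{theorem}\label{thm:iid}
There is a universal constant $C$ such that the following holds for all $N\ge K\ge2$ and $T\ge KN$. For every learner, there is a stationary environment with binary losses and at most $K$ awake arms in which
\[
R_T\ge2^{-C\sqrt{\log_2N}}\sqrt{TKN}.
\]
This remains true if the learner is told the distribution of the awake sets.
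\end{theorem}
\begin{proof}
Set
\[
r=\bigl\lceil\sqrt{\log_2N}\bigr\rceil,\quad\gamma=2^{-r},\quad\theta=2^{-3r-1},\quad k=\lfloor K/2\rfloor,\quad J=\tfrac12\theta^2\lfloor N/2\rfloor .
\]
As $N\to\infty$, we have $J=N^{1-o(1)}$ and $2^{r^2}=N^{1+o(1)}$. So there is a universal $N_0$ such that every $N\ge N_0$ satisfies
\begin{equation}\label{eq:large}
r\ge4,\qquad J\ge2r,\qquad N^2e^{-J}\le2^{-r^2}.
\end{equation}
If $N<N_0$ or $k<64/\gamma^2$, then $K\le2^{O(r)}$. In this case the theorem follows from Lemma~\ref{lem:pair} with $p=\lfloor N/2\rfloor$ and $n=T$, since the pair game is stationary for each fixed secret.

Otherwise, play the parity game of order $r$ for $n=T$ rounds, with $k$ candidates and $\lfloor N/2\rfloor$ gates. It uses at most $N$ arms, of which at most $k+r\le2k\le K$ are awake at once. Choose
\[
m=\left\lceil\frac{8T}{\gamma k}\right\rceil\le\frac{9T}{\gamma k},\qquad\epsilon^2=\frac{\gamma kJ}{9T}.
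\]
Then $\epsilon\le1/3$, $\epsilon^2m\le J$ and $T\epsilon^2\le N^2\le2^{2r^2}$. We have $(2\theta)^r=2^{-3r^2}$, and \eqref{eq:large} gives $\theta^{J-r}\le\theta^{J/2}\le e^{-2J}$. By Lemma~\ref{lem:parity-chi} and \eqref{eq:large},
\[
\E_0[(M_T-1)^2]\le\exp\bigl(2^{-r^2}\bigr)\bigl(1+N^2e^{-J}\bigr)-1\le4\cdot2^{-r^2}\le\frac{\gamma^2}{4}.
\]
Moreover, $(m-1)/T\le8/(\gamma k)\le\gamma/8$ and $T/(km)\le\gamma/8$. By Lemma~\ref{lem:reduction}, every deterministic learner has expected reward at most $\gamma\epsilon T/2$ on average over the secret. The same then holds for every randomized learner. Comparing with \eqref{eq:parity-reward}, we find a secret for which
\[
R_T\ge\frac{\gamma\epsilon T}{4}=\frac{\gamma^{3/2}}{12}\sqrt{TkJ}\ge2^{-O(r)}\sqrt{TKN}.
\]
In both cases, the distribution of the awake sets does not depend on the secret, so revealing it does not affect the argument.
\end{proof}

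\section{Future work}\label{sec:future}
Theorem~\ref{thm:main} settles the adversarial rate up to a constant, but Theorem~\ref{thm:iid} leaves a factor $2^{O(\sqrt{\log N})}$ open for stationary environments. The loss comes from a trade-off in the parity game: waking more gates hides the key better, but lets the ordering reach the special candidate less often. We do not know whether this trade-off is inherent. In particular, for $K=N$, can a learner guarantee regret $o(N)\sqrt T$ in all stationary environments?

\end{document}
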